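# Approximating Committee Elections with Attribute Conflicts and Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Committees are often subject to two kinds of rules at once. For instance, a board containing a supplier may be forbidden to contain both a buyer and an auditor, while every department may fill at most two seats. The first rule is a logical *conflict* between attributes, and the second is an upper *quota*. We ask whether the approximation losses caused by the two kinds of rules multiply. We allow conflict formulas of any length and depth, matroid constraints as quotas, and monotone submodular scores. Seats may stay empty, and the attributes of each candidate occur at most $t$ times in total in the formulas. For every fixed, sufficiently large $t$, we give a randomized polynomial-time algorithm with ratio $(1-1/e-o(1))\,t/2^t$, where $o(1)$ vanishes as $t$ grows. If the only quota is the committee size, or if the score is additive, the ratio improves to $(1-o(1))\,t/2^t$. Both leading constants are matched by NP-hardness results, which hold when $t+1$ is a power of two and, under the Unique Games Conjecture, for all $t\ge3$.

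## 1 Introduction

A committee election selects a set of candidates on behalf of a group of voters. Many rules, including approval voting, proportional approval voting and the Chamberlin–Courant rule, do so by maximizing a monotone submodular score. In applications, the attributes of the candidates also restrict who may serve together.

Most earlier work concerns numerical restrictions. Bredereck et al. [4] and Celis et al. [7] studied the complexity and approximability of elections with bounds on the number of members from each group. Mavrov et al. [19] studied fairness under matroid and other constraints. Upper quotas on disjoint or nested groups form a matroid. For these, the ratio $1-1/e$ of Calinescu et al. [6] applies, and Feige [12] showed that it is optimal even for a single bound on the committee size.

Zhou, Wang and Guo [22] introduced logical restrictions, in a model with additive profits called Committee Election with Candidate Attribute Constraints (CECAC). They gave a polynomial-time algorithm for the case of one attribute per candidate and one occurrence per attribute. They also proved NP-hardness when either number is raised to two, and left approximation for future work.

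In this paper, we combine these two numbers into the *load* $t$, the largest total number of occurrences of the attributes of one candidate. We ask what logical constraints of load $t$ cost when voters and quotas are present as well. For arbitrary formulas, no positive ratio is possible at load two unless P = NP. We therefore study *conflict constraints*, which forbid combinations of attributes and never require one. The answer, summarized in Table 1, depends on the quotas. A bound on the committee size costs asymptotically nothing on top of the conflicts, although on its own it costs a factor $1-1/e$. Quotas on disjoint groups cost exactly this factor.

| Constraints | Score | Quotas | Ratio achieved | NP-hard beyond |
|---|---|---|---|---|
| conflicts | submodular | any matroid | $(1-\frac1e-o(1))\frac{t}{2^t}$ | $(1-\frac1e)\frac{t+2}{2^t}$ |
| conflicts | submodular | size only | $(1-o(1))\frac{t}{2^t}$ | $\frac{t+2}{2^t}$ |
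| conflicts | additive | any matroid | $(1-o(1))\frac{t}{2^t}$ | $\frac{t+2}{2^t}$ |
| arbitrary, $t\ge2$ | additive | none | – | $0$ |

*Table 1. Scores are monotone. The algorithms are randomized and polynomial for every fixed, sufficiently large $t$. The hardness in the first three rows needs $t\ge3$, and either that $t+1$ is a power of two or the Unique Games Conjecture.*

The closest earlier results concern Boolean Max-$t$-CSP, which is a special case with an additive score and no quotas. Charikar et al. [9] and Makarychev and Makarychev [17] obtained ratios of order $t/2^t$. Recently, Bakshi [3] and Makarychev [18] reached the optimal leading constant $1$, with smaller error terms than ours. Azar et al. [1] and Buchbinder et al. [5] maximized submodular functions of satisfied disjunctions.

For our problem, a random choice in the style of Hansel [14], followed by the algorithm of [6], gives the ratio $(1-1/e)/2^t$. Gaining the factor $t$ takes more. The continuous greedy method of [6] mixes many solutions, and these may be in conflict with each other. The semidefinite methods need additive weights. Our main step constructs additive weights that account for both the score and the matroid.

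We borrow several tools. The semidefinite relaxation and its division into large and small values adapt [9, 17], and the Gaussian integral in Claim 3 resembles one in [3]. Rounds of decreasing thresholds come from Badanidiyuru and Vondrák [2]. Testing whether a random set spans an element comes from contention resolution [10], and the function $\Phi$ below is a standard convolution [16].

## 2 Preliminaries

Following [22], an election is a tuple $E=(C,A,R,S,\alpha)$. Here $C$ is a set of $m$ candidates, $A$ is a set of attributes, and $\alpha(c)\subseteq A$ is the set of attributes of $c$. The set $R$ consists of propositional formulas over $A$, built with $\wedge$, $\vee$, $\rightarrow$ and negation. A committee $W\subseteq C$ makes an attribute true if one of its members has it.

Let $N(a)$ count the occurrences of $a$ and $\overline a$ in $R$. The *load* of the election is
$$\max_{c\in C}\ \sum_{a\in\alpha(c)}N(a).$$
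A formula is a *conflict constraint* if all attributes appear negated once implications are eliminated and negations are pushed to the attributes. An example is $a_1\rightarrow\overline{a_2}\vee\overline{a_3}$. Such a constraint stays satisfied when members leave the committee.

The score $S:2^C\to\mathbb Q_{\ge0}$ is monotone and submodular, has $S(\emptyset)=0$, and is given by a value oracle. For example, the approval Chamberlin–Courant score counts the voters who approve at least one member. Quotas are described by a matroid $\mathcal M$ on $C$ of rank $k$, given by an independence oracle. The *uniform* matroid imposes only $|W|\le k$. A *partition* matroid imposes upper quotas on disjoint groups. A set *spans* a candidate if adding that candidate does not increase its rank.

### 2.1 Problem Definition

A committee is *feasible* if it satisfies $R$ and is independent in $\mathcal M$.

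> **Max-CECAC**
> **Input:** An election $E=(C,A,R,S,\alpha)$ and a matroid $\mathcal M$ on $C$.
> **Task:** Find a feasible committee of maximum score.

We write $\mathrm{OPT}$ for this score and $|I|$ for the input size. Unlike [22], we allow fewer than $k$ members. Section 4 shows why this is necessary.

### 2.2 Approximation

An algorithm has ratio $\rho$ if, with probability at least $2/3$, it returns a feasible committee of score at least $\rho\cdot\mathrm{OPT}$. We use the following known facts.

**(K1)** If a random subset $V'$ of $V\subseteq C$ contains each element with probability at least $q$, then $\mathbb E\,S(V')\ge qS(V)$. This follows by summing marginal gains in a fixed order.

**(K2)** Given a point $x$ in the matroid polytope, one can compute in polynomial time a random independent subset $W$ of its support with $\mathbb E\,S(W)\ge\mathbb E\,S(W_x)$. Here $W_x$ contains each $c$ independently with probability $x_c$ [6].

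**(K3)** Submodular functions can be minimized in polynomial time [13].

**(K4)** In Max-$t$-AND, we are given a list of conjunctions of at most $t$ literals and wish to satisfy as many as possible. Let $t\ge3$ and $\eta>0$. There are fractions $q_1>q_0$ with $q_0/q_1\le(t+2)/2^t+\eta$ such that it is NP-hard to distinguish instances where a fraction $q_1$ can be satisfied from those where at most a fraction $q_0$ can. This holds if $t+1$ is a power of two [8], and for all $t\ge3$ under the Unique Games Conjecture [11, 15]. Predicates are turned into conjunctions as in [21]. A proof of the conjecture was announced in [20].

**(K5)** For every $\eta>0$, it is NP-hard to distinguish set systems in which $k'$ sets cover the universe from those in which any $k'$ sets cover at most a fraction $1-1/e+\eta$ of it, where $k'$ is part of the input [12].

## 3 Approximability with Conflict Constraints

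We first give the algorithm and then show that its leading constants are optimal.

### 3.1 Approximable cases

**Theorem 1.** *There are absolute constants $t_0$ and $\kappa$ such that, for every fixed $t\ge t_0$, Max-CECAC with conflict constraints and load at most $t$ has a randomized algorithm with running time $|I|^{O(t)}$ and ratio*
$$\Big(\beta-\kappa\sqrt{\tfrac{\ln t}{t}}\Big)\frac{t}{2^t},$$
*where*

1) *$\beta=1-1/e$ for an arbitrary matroid;*
2) *$\beta=1$ for a uniform matroid.*

*Proof.* Feasibility is closed under subsets, so we delete every candidate who is infeasible alone, and let $k$ be the rank of the rest. Let $S_{\max}=\max_cS(\{c\})$. We may assume $S_{\max}>0$. Since $S_{\max}\le\mathrm{OPT}\le kS_{\max}$, by trying $O(1+\log k)$ values we may assume that we know a number $\Gamma$ with $S_{\max}\le\Gamma\le\mathrm{OPT}<2\Gamma$. Put
$$\delta=\frac{\Gamma}{t^2k},\qquad \varepsilon=3\sqrt{\frac{\ln t}{t}},\qquad D=\lceil5\log_2t\rceil,\qquad \mu_0=\frac{1+4\varepsilon}{t}.$$
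Let $h=t$ in case 1) and $h=t^2$ in case 2).

The algorithm has five steps. Step 1 replaces the formulas by short conditions on Boolean switches. Steps 2 and 3 build a weighted pool of candidate copies that rarely interfere with each other under a random setting of the switches. Step 4 chooses a setting, and Step 5 extracts a committee.

**Step 1: tickets.** Write the conjunction of all constraints as a binary tree with inner nodes $\wedge,\vee$ and with negated attributes at the leaves. Give every $\vee$-node a *switch* that points to one of its children, and add $t$ dummy switches. A *setting* of all $n$ switches is a vector $\sigma\in\{\pm1\}^n$. A leaf is *active* if all switches above it point towards it. By induction on the tree, the formula is true if and only if there is a setting under which all active leaves are true.

A candidate $c$ makes at most $t$ leaves false. For each of these leaves, choose a switch above it and require that switch to point away from it. If the requirements are consistent, require dummy switches to be $+1$ until exactly $t$ switches are prescribed. We call the result a *ticket* with *owner* $c$, and write it as a vector $s\in\{0,\pm1\}^n$ with $t$ nonzero entries. We list all tickets, regarding those of different owners as different.

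Let $\operatorname{dist}(s,\sigma)$ count the requirements of $s$ that $\sigma$ violates. We say that $\sigma$ *satisfies* $s$ if this number is zero. By construction,
$$W\text{ satisfies }R\iff\text{some setting satisfies a ticket of every member of }W.\tag{1}$$

**Step 2: capped gains.** An *item* is a copy of a ticket. For a set $U$ of items and candidates, keep each item independently with probability $1/t$. Let $F(U)$ be the expected score of the candidates in $U$ together with the owners of the kept items. Then $F$ is monotone and submodular.

Let $Q$ be a set of items with positive weights $z_b$, and write $z(Q)$ for their sum. For a set $V$ of candidates and items outside $Q$, define
$$\Phi(Q,V)=\min_{U\subseteq Q}\big(F(U\cup V)+z(Q\setminus U)\big).$$
The *gain* of a ticket $s$ is
$$\Delta(s\mid Q)=\Phi(Q,\{b\})-\Phi(Q,\emptyset),$$
where $b\notin Q$ is a copy of $s$. In effect, no item of $Q$ is credited with more than its weight.

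**Step 3: the pool.** We build a sequence $P$ of weighted items, called the *pool*, in layers $B_1,\dots,B_h$. A set $Q\subseteq P$ *blocks* a ticket in layer $j$ if the owners of $Q\cap B_j$ span the owner of the ticket.

A *sparse sample* contains each item of the pool independently with probability $t^{-5}$. An *environment* of a ticket $s$ is the union of a sparse sample and the set of pool items satisfied by $\sigma$. Here $\sigma$ is drawn uniformly from the settings that satisfy $s$, independently of the sample. Restricting an environment to an earlier pool gives an environment in that pool.

For each layer $j=1,\dots,h$, each threshold $\theta=\Gamma,\Gamma-\delta,\dots,\delta$ in this order, and each ticket $s$, we run a test. If it accepts, we append a copy of $s$ with weight $\theta$ to $B_j$. The test, implemented below, has the following guarantees for an environment $Q$ of $s$ in the current pool, with blocking taken in layer $j$.

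- **(T1)** If it accepts, then $\Pr[Q\text{ blocks }s\text{ or }\Delta(s\mid Q)<\theta]\le6/t$.
- **(T2)** If it rejects, then $\Pr[Q\text{ blocks }s]\ge1/t$ or $\Pr[\Delta(s\mid Q)<\theta+\delta]\ge1/t$.

From now on, $P$ is the final pool, $M=z(P)$, and $s_b$ is the ticket of an item $b$.

**Step 4: the setting.** Consider the following semidefinite program in a symmetric $n\times n$ matrix $G$, numbers $\mu_b\in[0,1]$ and vectors $y_b\in\mathbb R^n$:
$$\begin{aligned}\text{maximize }\ &\sum_{b\in P}z_b\mu_b\\ \text{subject to }\ &G_{ii}\le1,\quad\begin{pmatrix}\mu_b&y_b^{\mathsf T}\\y_b&G\end{pmatrix}\succeq0,\quad\|y_b\|_\infty\le\mu_b,\quad\langle s_b,y_b\rangle\ge(t-2D)\mu_b\end{aligned}$$
for all $i$ and $b$. We compute a feasible solution within $M/t^2$ of the optimum. We then use two distributions of a set $X\subseteq P$.

- *Uniform.* Draw $\sigma$ uniformly, and let $X$ consist of all items it satisfies.
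- *Biased.* Draw a Gaussian vector $g\sim\mathcal N(0,\varepsilon G)$. Given $g$, set $\sigma_i=\pm1$ with probability $e^{\pm g_i}/(2\cosh g_i)$, independently for all $i$. Let $X$ consist of the items of an independent sparse sample that $\sigma$ satisfies.

**Step 5: the committee.** In case 1), let $I_j$ be the set of owners of those items of $X\cap B_j$ that are not blocked in layer $j$ by the earlier items of $X$. Each $I_j$ is independent, so $x=\frac1t\sum_{j=1}^t\mathbf 1_{I_j}$ lies in the matroid polytope. We round $x$ to a committee $W$ by (K2).

In case 2), start with $W=\emptyset$. While $|W|<k$ and the owner of some item in $X$ would raise the score by at least $\delta/t$, add this owner.

In both cases $W$ is feasible by (1). We draw $X$ and run Step 5 a total of $3t4^t$ times for each distribution, and return the best committee found.

**Running time.** There are $|I|^{O(t)}$ tickets, and each is tested $ht^2k$ times.

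To estimate a gain, replace the expectation defining $F$ by an average over sampled sets of kept items. The resulting function is submodular. Since $S(C)/\delta\le mt^2k$, Hoeffding's inequality and a union bound show that polynomially many samples make it $\delta/4$-close to $F$ on all subsets of $Q\cup\{b\}$, except with exponentially small probability. Two applications of (K3), followed by subtracting $\delta/2$, give an estimate $\widehat\Delta$ with $\Delta-\delta\le\widehat\Delta\le\Delta$.

A test samples polynomially many environments. It accepts if each of the events "$Q$ blocks $s$" and "$\widehat\Delta<\theta$" has frequency at most $2/t$. With probability at least $0.9$, throughout all tests, all estimates are correct and the frequencies of "$Q$ blocks $s$", "$\Delta<\theta$" and "$\Delta<\theta+\delta$" are within $1/t$ of their probabilities. This gives (T1) and (T2).

The semidefinite program has a bounded feasible region. The point $G=\frac12\mathrm{Id}$, $\mu_b=\frac1{4t}$, $y_b=(1-\frac1t)\mu_bs_b$ is the center of a feasible ball of inverse polynomial radius. Hence the ellipsoid method finds the required solution in polynomial time [13]. The random choices can be sampled with negligible error. The total time is $|I|^{O(t)}$.

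**Correctness.** Fix a pool for which all tests satisfied (T1) and (T2).

**Claim 1.**

(a) *The gain $\Delta(s\mid Q)$ does not increase when $Q$ grows, and it lies in $[0,\Gamma]$.*

(b) *If every item $b$ of $K\subseteq P$ has gain at least $z_b$ over the earlier items of $K$, then $F(K)\ge z(K)$.*

(c) *If $V\subseteq C$ and $s_c$ is a ticket of $c$ for each $c\in V$, then $t\sum_{c\in V}\Delta(s_c\mid Q)\ge S(V)-z(Q)$.*

Let $Q$ and $V$ range over subsets of two disjoint ground sets. Then $\Phi$ is submodular in the pair $(Q,V)$. To see this, take minimizers $U_1,U_2$ for two pairs, use $U_1\cup U_2$ and $U_1\cap U_2$ for their union and intersection, and apply the submodularity of $F$. Also, $\Phi$ is monotone in $V$, and $\Delta(s\mid\emptyset)\le S_{\max}$. This proves (a).

For (b), observe that
$$\Phi(Q\cup\{b\},\emptyset)=\Phi(Q,\emptyset)+\min\{z_b,\Delta(s_b\mid Q)\}.$$
By induction, $z(K)=\Phi(K,\emptyset)\le F(K)$.

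For (c), a new item $b$ with owner $c$ satisfies $F(U\cup\{b\})=(1-\frac1t)F(U)+\frac1tF(U\cup\{c\})$. Adding $z(Q\setminus U)$ and minimizing the two parts separately gives
$$t\,\Delta(s_c\mid Q)\ge\Phi(Q,\{c\})-\Phi(Q,\emptyset).$$
By submodularity, the right-hand sides sum to at least $\Phi(Q,V)-\Phi(Q,\emptyset)\ge S(V)-z(Q)$. This proves Claim 1.

Let $O$ be an optimal committee. By (1), some setting $\sigma^*$ satisfies a ticket $s_c$ of each $c\in O$. Put
$$P^*=\{b\in P:\operatorname{dist}(s_b,\sigma^*)\le D\},\qquad M^*=z(P^*).$$
The next claim is the central one. The pool may miss $O$ entirely, but $\sigma^*$ still nearly satisfies items of large total weight, unless the whole pool is very heavy.

**Claim 2.** $M^*+2M/t^3\ge(\beta-4/t)\,\mathrm{OPT}$.

Draw uniform settings $\sigma^1,\dots,\sigma^{t^2}$ and sparse samples $Z^1,\dots,Z^{t^2}$, all independently. Let $Y^i$ consist of the items each of whose requirements is met by $\sigma^*$ or by $\sigma^i$. Put $Y=\bigcup_i(Y^i\cup Z^i)$. An item $b$ lies in $Y^i$ with probability $2^{-\operatorname{dist}(s_b,\sigma^*)}$, which is at most $t^{-5}$ outside $P^*$. Therefore
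$$\mathbb E\,z(Y)\le M^*+2M/t^3.\tag{2}$$

Fix $c\in O$ and overwrite $\sigma^i$ by $\sigma^*$ on the switches prescribed by $s_c$. The result is uniform among the settings satisfying $s_c$, and every item it satisfies lies in $Y^i$. Thus $Y$ contains $t^2$ independent environments of $s_c$, for every $c\in O$.

Now fix a layer $j$, and write $P_j=B_1\cup\dots\cup B_j$. Let $Q$ be an environment of $s_c$. Let $u_c$ be the least nonnegative multiple of $\delta$ for which the event
$$\Delta(s_c\mid Q\cap P_j)<u_c+2\delta\tag{3}$$
has probability at least $1/t$. By Claim 1(a), $u_c\le\Gamma$. We show that the following event also has probability at least $1/t$:
$$u_c=0,\ \text{ or the owners of }\{b\in Q\cap B_j:z_b\ge u_c\}\text{ span }c.\tag{4}$$

Suppose that $u_c>0$, and consider the test of $s_c$ at threshold $u_c$ in layer $j$. If it accepted, the new item belongs to every environment of $s_c$, so (4) always holds. Suppose that it rejected. By the minimality of $u_c$,
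$$\Pr[\Delta(s_c\mid Q\cap P_j)<u_c+\delta]<1/t.$$
By Claim 1(a), the same bound held in the smaller pool at the time of the test. So the first alternative of (T2) applied. At that time all items of $B_j$ had weight at least $u_c$, which gives the bound for (4).

Both events are preserved when $Q$ grows. Each therefore fails for $Q=Y$ with probability at most $(1-1/t)^{t^2}\le e^{-t}$. Let $O'$ consist of the members of $O$ for which both hold with $Q=Y$. By (K1), $\mathbb E\,S(O')\ge(1-1/t)\mathrm{OPT}$.

For every $\theta>0$, the set $\{c\in O':u_c\ge\theta\}$ is independent. By (4), it is spanned by the owners of $\{b\in Y\cap B_j:z_b\ge\theta\}$, so it has at most as many elements as that set. Integrating over $\theta$ gives
$$\sum_{c\in O'}u_c\le z(Y\cap B_j).$$
Together with Claim 1(c), (3) and $|O'|\le k$, this yields
$$S(O')-z(Y\cap P_j)\le t\,z(Y\cap B_j)+2tk\delta.$$

Put $w_j=\mathbb E\,z(Y\cap P_j)$, $w_0=0$ and $L=(1-3/t)\mathrm{OPT}$. Since $2tk\delta\le2\,\mathrm{OPT}/t$, taking expectations gives $L-w_j\le t(w_j-w_{j-1})$. Equivalently, $L-w_j\le(L-w_{j-1})/(1+1/t)$. For both choices of $h$, it follows that
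$$\mathbb E\,z(Y)=w_h\ge\big(1-(1+1/t)^{-h}\big)L\ge(\beta-1/t)L.$$
With (2), this proves Claim 2.

**Claim 3.** *If $\mu_b\ge\mu_0$, then the biased setting satisfies $b$ with probability at least $t^72^{-t}$.*

Let $v=y_b/\mu_b$. Then $\|v\|_\infty\le1$ and $\langle s_b,v\rangle\ge t-2D$. By the Schur complement, $G\succeq\mu_bvv^{\mathsf T}\succeq\mu_0vv^{\mathsf T}$. We can therefore write $g=\sqrt{\varepsilon\mu_0}\,\gamma v+\xi$, where $\gamma$ is standard normal and $\xi$ is an independent centered Gaussian vector with $\mathbb E\,\xi_i^2\le\varepsilon$.

Since $\cosh x\le e^{x^2/2}$, the probability of satisfying $b$ given $g$ is at least
$$2^{-t}\exp\Big(\langle s_b,g\rangle-\tfrac12\sum_{i:\,s_{b,i}\ne0}g_i^2\Big).$$
Put $\nu=\varepsilon\mu_0t=\varepsilon(1+4\varepsilon)$ and $\omega=\sqrt{\varepsilon\mu_0}\,\langle s_b,v\rangle$. By Jensen's inequality over $\xi$, the unconditional probability is at least
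$$2^{-t}\,\mathbb E_\gamma\exp\Big(\omega\gamma-\frac{\nu\gamma^2}2-\frac{\varepsilon t}2\Big)=\frac{2^{-t}}{\sqrt{1+\nu}}\exp\Big(\frac{\omega^2}{2(1+\nu)}-\frac{\varepsilon t}2\Big).$$
As $D/t=O(\varepsilon^2)$, the last exponent is at least
$$\frac{\varepsilon t}{2}\left(\frac{(1+4\varepsilon)(1-2D/t)^2}{1+\varepsilon+4\varepsilon^2}-1\right)=\frac{\varepsilon t}2\big(3\varepsilon-O(\varepsilon^2)\big)\ge\varepsilon^2t=9\ln t$$
for large $t$. This proves Claim 3.

For $X\subseteq P$, call an item $b\in X$ *useful* if the earlier items of $X$ do not block it in its own layer, and its gain over them is at least $z_b$. Let $K(X)$ be the set of useful items. A useful item stays useful when other items are removed from $X$. Put
$$\overline M=\max\{M,\ (1-5\varepsilon)tM^*\}.$$

**Claim 4.** *For one of the two distributions in Step 4, $\mathbb E\,z(K(X))\ge(1-6/t)\,2^{-t}\,\overline M$.*

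Under the uniform distribution, an item $b$ lies in $X$ with probability $2^{-t}$. Given this event, the earlier items of $X$, together with a sparse sample of the earlier items, form an environment of $s_b$ in the pool in which $b$ was accepted. By (T1), $b$ is then useful with probability at least $1-6/t$. This settles the case $\overline M=M$.

Otherwise, $M<(1-5\varepsilon)tM^*$. The semidefinite program has a solution of value $M^*$: take $G=\sigma^*\sigma^{*\mathsf T}$, take $(\mu_b,y_b)=(1,\sigma^*)$ for $b\in P^*$, and take $(\mu_b,y_b)=(0,0)$ for all other items. So our solution has value at least $M^*-M/t^2\ge(1-1/t)M^*$. The items with $\mu_b<\mu_0$ contribute at most $\mu_0M\le(1-\varepsilon)M^*$. Hence the set $H=\{b:\mu_b\ge\mu_0\}$ has
$$z(H)\ge(\varepsilon-1/t)M^*\ge M^*/t.$$

Let $Z$ be the sparse sample in the biased distribution. Every environment contains a sparse sample, so (T1) gives $\Pr[b\in K(Z)]\ge(1-6/t)t^{-5}$. Every item of $K(Z)$ satisfied by $\sigma$ belongs to $K(X)$, and $\sigma$ is independent of $Z$. By Claim 3,
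$$\mathbb E\,z(K(X))\ge(1-6/t)\,t^{-5}\cdot t^72^{-t}\cdot M^*/t\ge(1-6/t)\,2^{-t}\,\overline M.$$
This proves Claim 4.

**Claim 5.** *Given $X$, Step 5 achieves $\mathbb E\,S(W)\ge\min\{(1-1/t)\,z(K(X)),\ \mathrm{OPT}/(2t^3)\}$.*

Write $K=K(X)$. By Claim 1(a) and (b), $F(K)\ge z(K)$.

In case 1), suppose that $c$ owns $i$ items of $K$. They lie in different layers, and $c$ belongs to the corresponding sets $I_j$. In the definition of $F(K)$, this candidate is present with probability $1-(1-1/t)^i\le i/t\le x_c$, independently of the other candidates. Monotonicity and (K2) give $\mathbb E\,S(W)\ge F(K)\ge z(K)$.

In case 2), if $|W|=k$, then $S(W)\ge k\delta/t\ge\mathrm{OPT}/(2t^3)$. Otherwise, every owner of an item in $K$ has marginal gain less than $\delta/t$ over $W$. These owners together have score at least $F(K)$, and every item has weight at least $\delta$. Therefore
$$S(W)\ge z(K)-|K|\delta/t\ge(1-1/t)z(K).$$
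This proves Claim 5.

It remains to combine the claims. By Claim 2,
$$(\beta-4/t)\,\mathrm{OPT}\le\overline M\Big(\frac1{(1-5\varepsilon)t}+\frac2{t^3}\Big),$$
so $\overline M\ge(\beta-O(\varepsilon))\,t\cdot\mathrm{OPT}$. We always have $z(K(X))\le\overline M$. Hence, under the distribution from Claim 4, $z(K(X))\ge(1-7/t)2^{-t}\overline M$ with probability at least $2^{-t}/t$.

For such an $X$ and large $t$, Claim 5 gives
$$\mathbb E\,S(W)\ge(\beta-O(\varepsilon))\,t2^{-t}\,\mathrm{OPT}.$$
Since $S(W)\le\mathrm{OPT}$, the score is at least its expectation minus $2^{-t}\mathrm{OPT}$ with probability at least $2^{-t}$. This loss is absorbed by the $O(\varepsilon)$ term. One trial thus succeeds with probability at least $1/(t4^t)$, and the whole algorithm succeeds with probability at least $0.9(1-e^{-3})>2/3$. ∎

**Corollary 1.** *For additive scores with nonnegative profits, Theorem 1 holds with $\beta=1$ for every matroid.*

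*Proof.* Let $S'(W)$ be the largest total profit of an independent subset of $W$. This weighted rank function is monotone, submodular and computable greedily. Apply case 2) to $S'$ with $k=m$, and return a best independent subset of the output. The two optima agree, because conflict constraints are closed under subsets. ∎

After Step 1, the proof uses the formulas only through (1). The same ratios therefore hold for any Boolean CSP of arity at most $t$, if the task is to choose an assignment and an independent set of satisfied constraints of maximum score. The tickets of a constraint are its accepting local assignments, padded to length $t$.

### 3.2 NP-hard cases

**Theorem 2.** *Let $t\ge3$ and $\eta>0$. Assume that $t+1$ is a power of two or that the Unique Games Conjecture holds. For Max-CECAC with conflict constraints and load at most $t$, the following ratios are NP-hard to achieve:*

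1) *$(1-1/e)(t+2)/2^t+\eta$ for the approval Chamberlin–Courant score and a partition matroid;*
2) *$(t+2)/2^t+\eta$ for unit profits and no quotas.*

*Both statements hold if every attribute occurs once and every constraint has the form $a\rightarrow\overline{a'}$. Both also hold if, instead, every candidate has one attribute.*

*Proof.* Take a Max-$t$-AND instance from (K4), with conjunctions $T_1,\dots,T_r$. For every variable $x_i$, create two attributes $a_i^+,a_i^-$ and the constraint $a_i^+\rightarrow\overline{a_i^-}$. A candidate *of type $j$* has the attributes corresponding to the literals of $T_j$. The load is at most $t$. A committee satisfies the constraints if and only if the conjunctions of its members' types are simultaneously satisfiable. Creating one candidate of each type, with profit one, proves 2).

For 1), apply the reductions behind (K4) and (K5), with error $\eta'$, to the same 3-SAT formula. Let $(\mathcal U,\mathcal F,k')$ be the resulting set system. For every $j$, create

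- a voter $(j,u)$ for each $u\in\mathcal U$;
- a candidate $(j,J)$ of type $j$ for each $J\in\mathcal F$, approved by the voters $(j,u)$ with $u\in J$;
- a quota of $k'$ on the candidates of type $j$.

"$\Longrightarrow$": Suppose that the formula is satisfiable. Choose at least $q_1r$ simultaneously satisfiable conjunctions, and for each of their types select $k'$ candidates whose sets cover $\mathcal U$. This committee is feasible and has score at least $q_1r|\mathcal U|$.

"$\Longleftarrow$": Suppose that the formula is unsatisfiable. A feasible committee contains at most $q_0r$ types, and each type represents at most $(1-1/e+\eta')|\mathcal U|$ voters.

The quotient of the two score bounds is at most $(1-1/e+\eta')((t+2)/2^t+\eta')$. This proves 1) for small enough $\eta'$.

To use one attribute per candidate, give type $j$ the single attribute $a_j$. For every variable $x_i$ that occurs with both signs, impose
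$$\bigvee_{j:\,x_i\in T_j}a_j\ \rightarrow\bigwedge_{j:\,\overline{x_i}\in T_j}\overline{a_j}.$$
Each attribute occurs at most $t$ times, and the feasible committees are unchanged. ∎

## 4 Elections with Other Attribute Constraints

We have assumed that all constraints are conflicts and that seats may stay empty. Dropping either assumption rules out every positive ratio, unless P = NP.

**Theorem 3.** *The following problems are NP-hard:*

1) *deciding whether $\mathrm{OPT}>0$, with load two, profits in $\{0,1\}$, no quotas, and only one constraint that is not a conflict;*
2) *deciding whether some committee of exactly $k$ members satisfies a set of conflict constraints of load three.*

*Proof.* For 1), take a 3-SAT formula with $r$ clauses, and create the attributes $a_i^\pm$ and the constraints $a_i^+\rightarrow\overline{a_i^-}$ as above. For every literal of clause $j$, create a candidate of profit zero who has the attribute of this literal and an attribute $a'_j$. Add one candidate of profit one with an attribute $a'_0$, and the constraint $a'_0\rightarrow a'_1\wedge\dots\wedge a'_r$. The load is two. The last candidate belongs to a feasible committee if and only if one can choose a literal from each clause without choosing two complementary literals. This is possible exactly when the formula is satisfiable.

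For 2), use the instance of Theorem 2, part 2), with $t=3$. A committee of exactly $k$ members satisfying the constraints exists if and only if $k$ conjunctions are simultaneously satisfiable. ∎

## 5 Conclusion

We have determined the leading term of the best approximation ratio for committee elections with conflict constraints of large fixed load $t$ and a monotone submodular score. It is $t/2^t$ under a bound on the committee size and $(1-1/e)\,t/2^t$ under a general matroid. Optimality assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and, unless $t+1$ is a power of two, the Unique Games Conjecture. The length and depth of the formulas do not affect these terms.

Our analysis is asymptotic in $t$ and does not determine the best ratio for small loads. It would also be useful to remove $t$ from the exponent of the running time, and to find the best constant when quotas overlap and form an intersection of several matroids.
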